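# The two step algorithm for unspecific reinforcement in finite networks: almost sure learning and its time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the association–reinforcement Hebb rule of Kühn and Stamatescu with constant learning parameters, Gaussian patterns and training periods of length $L\ge2$. For infinitely many inputs, some initial conditions end in a state of poor generalization when the ratio $\lambda$ of the learning parameters is small. We prove that with any finite number $N\ge 2$ of inputs the generalization error tends to zero almost surely, for every $\lambda>0$ and every nonzero initial weight vector. We find its rate of decay, and its limit law when $\lambda L\le1$. The threshold in $\lambda$ reappears in the learning time. From small initial weights uncorrelated with the teacher, the time needed to reach a fixed small error is of order $N$ above an explicit value $\lambda_*(L)$, of order $N^{4/3}$ at this value, and exponential in $N$ below it.

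## 1 Introduction

A learner often has to make many decisions before it is told how well it did, and the verdict need not say which decisions were wrong. One would like to know whether a mechanism as simple as Hebb's rule can use such *unspecific* reinforcement. When the mechanism appears to fail, one would also like to know whether it is unable to learn or is only slow.

Kühn and Stamatescu [1] proposed the association–reinforcement (AR) Hebb rule for this problem. A perceptron strengthens its own answers to $L$ patterns and then weakens all of them in proportion to its average error. Let $\lambda$ be the ratio of the two learning rates and $\alpha$ the number of patterns per weight. From flow equations for the limit $N\to\infty$, they found that a successful pupil has generalization error of order $\alpha^{-1/2}$ for $\lambda L<1$ and $\alpha^{-1/(2\lambda L)}$ for $\lambda L>1$, with a logarithmic correction at $\lambda L=1$. Success requires $\lambda$ to exceed a critical value, which depends on the initial condition and was computed numerically. Below this value the flow ends at a fixed point of poor generalization.

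Later work treats structured patterns with a decreasing $\lambda$ [2], and other feedback signals and architectures [3]. It also rests on flow equations and simulations, and [3] observes that the threshold is blurred at finite $N$. Patel et al. [4] find suboptimal fixed points for a related reward-driven perceptron and report occasional escapes from them in simulations. We know of no convergence theorem for the AR-Hebb rule with $L\ge2$ in a finite network.

Here we analyse the stochastic algorithm itself, for Gaussian patterns. For $L\ge2$ and $N\ge2$ we show that the asymptotic laws of [1] hold for all $\lambda>0$ and all nonzero initial weights, with random amplitudes. Poor generalization is therefore a transient at finite $N$. For small uninformed initial weights we then determine how the length of this transient grows with $N$, and we give its threshold in closed form.

Several of our tools are borrowed. Three convergence regimes of the above kind are familiar from urn models and stochastic approximation [5, 6]. Lemma 4 is a version of the nonconvergence arguments of [7, 8], and Lemma 5 is the usual fluid approximation [9]. The time scale on which weak noise crosses a saddle-node is known for one-dimensional diffusions [10]. What has to be added is global control of this particular process, with estimates uniform in $N$, and an explicit trapping region for its flow.

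Section 2 defines the algorithm and section 3 states the results. Section 4 treats the asymptotic region at finite $N$, and section 5 the pre-asymptotic region of large networks. Section 6 contains a discussion.

## 2 The learning rule for perceptrons

The pupil has weights $J\in\mathbb R^N$ and the teacher has fixed weights $B$ with $B^2=N$. In period $q=0,1,\dots$ the pupil sees independent standard Gaussian patterns $\xi^{(q,l)}$, $l=1,\dots,L$. It answers $s^{(q,l)}=\operatorname{sign}(J^{(q,l)}\cdot\xi^{(q,l)})$, while the correct answer is $t^{(q,l)}=\operatorname{sign}(B\cdot\xi^{(q,l)})$. Let $e_q$ be the fraction of wrong answers in the period. With constants $a_1\ge0$ and $a_2>0$, the rule of [1] is:

I. *Association*, after each pattern:
$$J^{(q,l+1)}=J^{(q,l)}+\frac{a_1}{\sqrt N}\,s^{(q,l)}\xi^{(q,l)}.\tag{1}$$

II. *Reinforcement*, after each period:
$$J^{(q+1,1)}=J^{(q,L+1)}-\frac{a_2}{\sqrt N}\,e_q\sum_{l=1}^Ls^{(q,l)}\xi^{(q,l)}.\tag{2}$$

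Put $\lambda=a_1/a_2$, $\alpha=qL/N$, $b=B/\sqrt N$ and $W_q=\sqrt N J^{(q,1)}/a_2$. For $w\neq0$ write
$$r=|w|,\qquad u=w/r,\qquad x=w\cdot b=r\cos\theta,\qquad y=w-xb,$$
with $\theta\in[0,\pi]$. A subscript $q$ denotes the value at $W_q$. The generalization error and the rescaled overlaps of [1] are
$$\epsilon_g=\theta/\pi,\qquad \mathcal R=x/N,\qquad \mathcal Q=r^2/N^2.\tag{3}$$

Three remarks complete the setting.

a) $(W_q)$ is a Markov chain. Its increment is one of finitely many multiples of a vector that has a density. Hence, for $N\ge2$ and $W_0\ne0$, almost surely the weights never vanish, there are no ties, and no nonzero step ends on the line $\mathbb Rb$.

b) The answers within a period depend on one another through (1). We keep this dependence throughout.

c) The input units in [1] are binary, and the local fields become Gaussian as $N\to\infty$. We use Gaussian patterns, as in [2]. They lead to the same flow equations, and they make $\theta/\pi$ the exact probability of error at every $N$.

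## 3 Results

**Theorem 1.** *Let the patterns be Gaussian, $N\ge2$, $L\ge1$, $\lambda>0$ and $W_0\ne0$. If $L=\lambda=1$, assume that $W_0$ is not a negative multiple of $b$. Then, almost surely as $q\to\infty$,*
$$\epsilon_g\to0,\qquad \mathcal Q/\alpha^2\to2\lambda^2/\pi .$$
*Moreover, with $\chi^2_{N-1}$ a chi-square variable with $N-1$ degrees of freedom:*

*(a) if $\lambda L<1$, then $\alpha\,\epsilon_g^2$ converges in distribution to $\dfrac{\lambda L}{1-\lambda L}\,\dfrac{\chi^2_{N-1}}{2\pi N}$;*

*(b) if $\lambda L=1$, then $\alpha\,\epsilon_g^2/\ln\alpha$ converges in distribution to $\dfrac{\chi^2_{N-1}}{2\pi N}$;*

*(c) if $\lambda L>1$, then $\alpha^{1/(2\lambda L)}\epsilon_g$ converges almost surely to a finite, strictly positive random variable.*

*If instead $\lambda=0$, $L\ge2$ and $W_0\notin\mathbb Rb$, then $P(\epsilon_g\to0)=0$.*

The exception for $L=\lambda=1$ is necessary, since a pupil antiparallel to the teacher then never moves.

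For $L\ge2$ define $\theta_*\in(0,\pi/2)$, $\lambda_*$ and $\bar{\mathcal Q}$ by
$$\frac{\sin\theta_*}{\cos^2\theta_*}=\frac{2(L-1)}{\pi},\qquad \lambda_*=\Big(1-\frac1L\Big)\frac{\theta_*}{\pi}-\frac{\sec\theta_*-1}{2L},\tag{4}$$
$$\bar{\mathcal Q}^{1/2}=\sqrt{\pi/2}\;\cot\theta_*\,\Big[L\big(\tfrac12-\lambda_*\big)^2+\tfrac14\Big].\tag{5}$$
For $L=2,5,10$ this gives $\lambda_*\approx0.045,\ 0.170,\ 0.257$. Define the *learning time* for accuracy $\varepsilon$ by
$$T=\min\{q:\ \epsilon_g(q')\le\varepsilon\ \text{ for all }q'\ge q\}.$$

**Theorem 2.** *Let the patterns be Gaussian. Fix $L\ge2$, $\lambda>0$ and $0<\varepsilon<\theta_*/\pi$. Let $N\to\infty$, with initial weights such that $\epsilon_g(0)\to1/2$ and $\mathcal Q(0)\to\mathcal Q_0\in(0,\bar{\mathcal Q})$.*

*(a) If $\lambda>\lambda_*$, there is a constant $C$ with $P(N/C\le T\le CN)\to1$.*

*(b) If $\lambda=\lambda_*$, then $\displaystyle\lim_{C\to\infty}\liminf_{N\to\infty}P(N^{4/3}/C\le T\le CN^{4/3})=1$.*

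*(c) If $\lambda<\lambda_*$, there is a constant $C$ with $P(N/C\le \ln T\le CN)\to1$.*

*Part (a) and the upper bounds in (b) and (c) hold for every $\mathcal Q_0\in(0,\infty)$.*

## 4 Analysis at finite $N$

Constants $C$ and $\gamma$ are positive, may change from line to line, and do not depend on $N$. A subscript $N$ allows such dependence. The *drift* and *second moment* of a quantity are the conditional mean and mean square of its increment over one period. The superscript $\perp$ denotes the component orthogonal to $b$.

Besides standard martingale theory [11], we use the Dubins–Savage inequality [12]. If $M$ is a square integrable martingale with $M_0=0$ and predictable quadratic variation $\langle M\rangle$, then for $A,a>0$,
$$P\big(M_q\ge A+a\langle M\rangle_q\text{ for some }q\big)\le\frac1{1+aA}.\tag{6}$$

### 4.1 One training period

Consider a period that starts at $w$, with patterns $\xi_l$ and answers $s_l,t_l$. Put $\zeta_l=s_l\xi_l$, $S_l=\zeta_1+\dots+\zeta_l$ and $m_l=\mathbf 1\{s_l\ne t_l\}$. Pattern $l$ is classified by $w^{(l)}=w+\lambda S_{l-1}$, and the increment over the period is
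$$D=(\lambda-e)S_L,\qquad e=\frac1L\sum_l m_l.\tag{7}$$
With $c=\sqrt{2/\pi}$ and $\epsilon=\theta/\pi$, define
$$\begin{aligned}U(\theta)&=L(\lambda-\epsilon)^2+\epsilon(1-\epsilon),\\ p(\theta)&=\pi U'(\theta)=1-2\lambda L+2(L-1)\epsilon,\\ F(w)&=\tfrac c2\big(b-p(\theta)u\big).\end{aligned}\tag{8}$$
For every vector $v$ we have
$$|D\cdot v|\le C\sum_l|\xi_l\cdot v|,\qquad |D|\le C\sum_l|\xi_l|,\tag{9}$$
$$0\le|w+v|-r-u\cdot v\le|v|^2/(2r).\tag{10}$$

**Lemma 1.** *(i) $|ED-F(w)|\le C\lambda\sqrt N/r$.*

*(ii) Uniformly for $(\mathcal R,\mathcal Q)$ in a compact subset of $\mathcal H=\{\mathcal Q>\mathcal R^2\}$,*
$$|ED-F(w)|=O(1/N),\qquad E|D|^2=NU(\theta)+O(1).$$

*(iii) If $\lambda=0$, then $E|D|^2\le C_N\theta$. If $\lambda=1$, then $E|D|^2\le C_N(\pi-\theta+1/r)$.*

*Proof.* Let $E_l$ denote expectation given the first $l-1$ patterns. Since $m_l\zeta_l=\frac12(s_l-t_l)\xi_l$,
$$E_lm_l=\theta^{(l)}/\pi,\qquad E_l\zeta_l=cu^{(l)},\qquad E_l[m_l\zeta_l]=\tfrac c2(u^{(l)}-b).\tag{11}$$
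For a unit vector $v$, let $d$ be the largest $L^2$ norm of $|(u^{(l)}-u)\cdot v|+|\theta^{(l)}-\theta|$ over $l\le L$. Up to errors $O(d)$, the $v$-components of $E\zeta_l$, $E[m_l\zeta_l]$ and $E[m_k\zeta_l]$, $k\ne l$, are those of $cu$, $\frac c2(u-b)$ and $c\epsilon u$. For the last one, apply (11) at the larger index first and use the Cauchy–Schwarz inequality. Summing in (7) gives $ED\cdot v=F\cdot v+O(d)$. Now (i) follows from
$$|u^{(l)}-u|\le2\lambda|S_{l-1}|/r,\qquad |\theta^{(l)}-\theta|\le\tfrac\pi2|u^{(l)}-u|.\tag{12}$$

In (ii), $r$ is of order $N$. By (10), $|w^{(l)}|-r$ is bounded in $L^2$. The identity
$$r(u^{(l)}-u)=\lambda S_{l-1}-(|w^{(l)}|-r)\,u^{(l)}$$
shows that $(u^{(l)}-u)\cdot v$ is $O(1/N)$ in $L^2$, uniformly in $v$. Since $\theta$ stays away from $0$ and $\pi$, we have $|\theta^{(l)}-\theta|\le C|(u^{(l)}-u)\cdot b|$. Thus $d=O(1/N)$, which is the first claim.

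For the second, write
$$|S_L|^2=LN+\sum_l\Xi_l,\qquad \Xi_l=|\xi_l|^2-N+2S_{l-1}\cdot\zeta_l .$$
Each $\Xi_l$ is $O(\sqrt N)$ in $L^2$. The factor $(\lambda-e)^2$ is a linear combination of products $m_I=\prod_{k\in I}m_k$. By (11), $Em_I=\epsilon^{|I|}+O(1/N)$, so $L\,E(\lambda-e)^2=U+O(1/N)$.

It remains to show $E[m_I\Xi_l]=O(1)$. Replace the factors $m_k$ with $k>l$ by $\epsilon$, largest index first. This costs $O(d\sqrt N)$. Then apply $E_l$. The length $|\xi_l|$ is independent of the past and of the direction of $\xi_l$, hence of $m_l$, so $|\xi_l|^2-N$ contributes nothing. By (11), the rest is at most $CE(|S_{l-1}\cdot u^{(l)}|+|S_{l-1}\cdot b|)$, which is $O(1)$ by (12).

For (iii), the same independence and (12) give, for all $k$ and $l$,
$$E[m_k|\xi_l|^2]=E[\theta^{(k)}|\xi_l|^2]/\pi=N\epsilon+O_N(\lambda/r).$$
Finally, $|D|^2\le\sum_{k,l}m_k|\xi_l|^2$ if $\lambda=0$, and $|D|^2\le\sum_{k,l}(1-m_k)|\xi_l|^2$ if $\lambda=1$. ∎

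At fixed $N$, (9) and the martingale strong law give, almost surely,
$$\text{the martingale part of }W_q\text{ is }o(q^\mu)\text{ for every }\mu>\tfrac12,\qquad r_q=O(q).\tag{13}$$

### 4.2 Cones around the teacher

Let $\lambda>0$. Call $\delta\in(0,\pi)$ *admissible* if $p(\delta)\le1$. All small $\delta$ are admissible, and all $\delta$ are when $\lambda\ge1$. Put
$$Z_\delta(w)=x-r\cos\delta,$$
so that $Z_\delta>0$ means $\theta<\delta$. Let $\mathcal L$ be the event that $W_q/q\to c\lambda L\,b$.

**Lemma 2.** *For each admissible $\delta$ there are $K,\gamma>0$, independent of $N$, with the following property. If $W_0$ lies in $\mathcal C_\delta=\{Z_\delta\ge2KN\}$, then with probability at least $1-1/N$ the event $\mathcal L$ occurs and $Z_\delta(W_q)\ge KN+\gamma q$ for all $q$.*

*Proof.* A direct calculation gives
$$\nabla Z_\delta\cdot F=\tfrac c2\Big[(1-\cos\theta)(1+\cos\delta)+(1-p(\theta))(\cos\theta-\cos\delta)\Big].$$
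On $[0,\delta]$ both terms are nonnegative. The first is positive for $\theta>0$ and the second at $\theta=0$. So the expression is at least some $3\gamma>0$ there.

While $Z_\delta\ge KN$ we have $\theta<\delta$ and $r\ge KN/2$. By Lemma 1(i), (9) and (10), for large $K$ the drift of $Z_\delta$ is then at least $2\gamma$. Its second moment is at most a constant $C$ independent of $K$. Stop the chain when $Z_\delta<KN$, and apply (6) to minus the martingale part of $Z_\delta$, with $A=KN$ and $a=\gamma/C$. Outside an event of probability $C/(\gamma KN)$, we get $Z_\delta(W_q)\ge KN+\gamma q$ up to and including the stopping time. That time is then infinite. Take $K\ge C/\gamma$.

On this event $\sum r_q^{-2}<\infty$. The Taylor remainder of $\cos\theta=x/r$ is at most $C|D|^2/r^2$, so $\cos\theta$ has drift $c\sin^2\theta/(2r)+O_N(r^{-2})$. Its second moment is $O_N(r^{-2})$, so its martingale part converges. As $\cos\theta_q$ is bounded, it follows that $\sum\sin^2\theta_q/r_q<\infty$ and that $\theta_q$ converges. Since $r_q=O(q)$ and $\theta_q<\delta$, the limit is $0$. Lemma 1(i) and (13) now give $W_q/q\to F(b)=c\lambda L\,b$. ∎

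**Lemma 3.** *Let $0<\lambda<1$ and let $\delta<\pi/2$ be admissible. From any $W_0\ne0$, the expected time to reach $\mathcal C_\delta$ is at most $Cr_0+\exp(CN)$.*

*Proof. Return from large $r$.* Let $V(w)=r\exp(-A\cos\theta)$. Then
$$\nabla V\cdot F=\tfrac c2\exp(-A\cos\theta)\,\big[\cos\theta-p(\theta)-A\sin^2\theta\big].$$
At $\theta=\pi$ the bracket equals $-2L(1-\lambda)<0$. So for large $A$ the expression is at most $-2\gamma$ on $[\delta/2,\pi]$. The function $V$ is Lipschitz and its Hessian has norm at most $C/r$. Its Taylor remainder is therefore at most $C|D|^2/r$, as one sees by treating $|D|\le r/2$ and $|D|>r/2$ separately.

For large $K'$, the drift of $V$ is thus at most $-\gamma$ when $r>K'N$ and $\theta\ge\delta/2$. Points with $r>K'N$ and $\theta<\delta/2$ lie in $\mathcal C_\delta$. By optional stopping, the expected time to reach $\{r\le K'N\}\cup\mathcal C_\delta$ is at most $Cr_0$.

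*Escape from the ball.* For a period starting at $w$, let $\iota=1$ if $x\ge0$ and $\iota=-1$ otherwise. Write $y=|y|v$ with a unit vector $v\perp b$. Call the period *favourable* if, for every $l$,
$$|\xi_l\cdot b|\ge M,\qquad \iota\,t_l\,\xi_l\cdot y^{(l)}\ge0,\qquad|\xi_l\cdot v|\le3,\qquad|\xi_l^\perp|^2\le9N.$$
Given the past and $\xi_l\cdot b$, the last three conditions hold with probability at least $\frac12-\frac29$. So a period is favourable with probability at least some $\gamma_M>0$, independent of $N$ and $w$.

In a favourable period, induction on $l$ shows that $\iota x^{(l)}\ge0$ and $s_l=\iota t_l$. Hence $D$ equals $\lambda\sum t_l\xi_l$ or $(1-\lambda)\sum t_l\xi_l$. In both cases $x$ grows by at least $M\min(\lambda,1-\lambda)$. Also $|y|^2$ grows by at most $6L|y|+9L^2N$, so $(|y|^2+N^2)^{1/2}$ grows by at most $8L^2$. Starting from $r\le K'N$, a run of $N$ favourable periods therefore ends with
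$$x\ge\big(M\min(\lambda,1-\lambda)-K'\big)N,\qquad |y|\le(K'+1+8L^2)N.$$
For a large constant $M$ this point lies in $\mathcal C_\delta$.

Now divide time into trials. A trial starts in the ball $\{r\le K'N\}$, runs for $N$ periods, and continues until the chain is in the ball or in $\mathcal C_\delta$. By (9) and the first step, its expected length is at most $CN^{3/2}$. It ends in $\mathcal C_\delta$ with probability at least $\gamma_M^N$. Both bounds are uniform in the starting point, and the lemma follows. ∎

### 4.3 The transverse component

From here to the end of section 4, $N$ is fixed. By Lemma 1(i),
$$y_{q+1}=(1+g_q)y_q+\eta_{q+1}+\rho_q,\qquad g_q=-\frac{c\,p(\theta_q)}{2r_q},\qquad|\rho_q|\le \frac{C_N}{r_q}.\tag{14}$$
Here $g_q$ and $\rho_q$ are determined by the past $\mathcal F_q$. The $\eta_{q+1}$ are martingale differences with bounded conditional fourth moments.

As $r\to\infty$ and $\theta\to0$, we have $D\to\lambda\sum t_l\xi_l$ for almost all patterns. By dominated convergence, the conditional covariance of $\eta$ tends to $L\lambda^2I_{N-1}$. As $r\to\infty$ and $\theta\to\pi$, it tends in the same way to $L(1-\lambda)^2I_{N-1}$.

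**Lemma 4.** *Let $\beta>1/2$ and $\Pi_{n,q}=\prod_{k=n}^{q-1}(1+g_k)$. Almost surely on the event*
$$qg_q\to\beta,\qquad \rho_q=O(1/q),\qquad \liminf_q E(|\eta_{q+1}|^2\mid\mathcal F_q)>0,$$
*the ratio $y_q/\Pi_{n,q}$ has a finite nonzero limit as $q\to\infty$, for all large $n$.*

*Proof.* Fix $\frac12<\beta_1<\beta<\beta_2$. The event is covered by countably many events of the following form, with $A\ge1$: for all $k\ge n_0$,
$$\beta_1\le kg_k\le\beta_2,\qquad|\rho_k|\le A/k,\qquad E(|\eta_{k+1}|^2\mid\mathcal F_k)\ge1/A.$$
Fix one of them. From the first $k\ge n_0$ at which a condition fails, continue (14) with $g_k=\beta/k$, $\rho_k=0$ and independent symmetric unit vectors $\eta_{k+1}$. We may thus assume that the conditions always hold.

For $n\ge n_0$, the product $\Pi_{n,q}$ then lies between constant multiples of $(q/n)^{\beta_1}$ and $(q/n)^{\beta_2}$. Hence
$$\frac{y_q}{\Pi_{n,q}}\to y_n+\Sigma_n+\sum_{k\ge n}\frac{\rho_k}{\Pi_{n,k+1}},\qquad\Sigma_n=\sum_{k\ge n}\frac{\eta_{k+1}}{\Pi_{n,k+1}}.$$
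The sum containing $\rho_k$ is bounded uniformly in $n$. Given $\mathcal F_n$, the variable $\Sigma_n$ has mean zero and mean square at least $\gamma_Nn$. By Burkholder's inequality its fourth moment is at most $C_Nn^2$.

The Paley–Zygmund inequality shows that $|y_n+\Sigma_n|^2\ge\gamma_Nn/2$ with conditional probability bounded below, whatever $y_n$ is. So for large $n$ the limit is nonzero with conditional probability bounded below. The event that the limit is nonzero does not depend on $n$. By Lévy's zero–one law it has probability one. ∎

### 4.4 Convergence

We prove $P(\mathcal L)=1$, which gives the first assertion of Theorem 1. By the Markov property and Lévy's law, $P_{W_q}(\mathcal L)\to0$ almost surely on $\mathcal L^c$.

*The case $0<\lambda<1$.* Lemmas 2 and 3 give $P_w(\mathcal L)\ge\frac12$ for every $w\ne0$. Hence $\mathcal L^c$ is a null event.

*A reduction for $\lambda\ge1$.* Leave aside $L=\lambda=1$ for now. We claim that for every $A$,
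$$P_w\big(|D\cdot b|\le4\lambda L,\ |D^\perp|\ge A\big)\ge\frac{\gamma_{N,A}}{1+r}.\tag{15}$$
If $\lambda>1$, then $\lambda-e\ge\lambda-1$. It suffices to require $|\xi_l|\le1$ for $l<L$, $|\xi_L\cdot b|\le1$, and $|\xi_L^\perp|$ large.

If $\lambda=1$ and $L\ge2$, require $|\xi_l|\le4$ for $l<L$. Require in addition $|\xi_{L-1}|\le1$ if $|y^{(L-1)}|\ge2$, and $|\xi_{L-1}^\perp|\ge3$ otherwise. Then $|y^{(L)}|\ge1$. Finally require
$$|\xi_L\cdot b|\le\frac1{r+4L},\qquad t_L\,\xi_L\cdot y^{(L)}\ge M|y^{(L)}|,$$
with $M>1$. The last answer is then correct, so $1-e\ge1/L$. Taking $M$ large proves (15).

Since $Z_{2\pi/3}=x+r/2$, (15) and Lemma 2 show that $P_w(\mathcal L)$ is bounded below on bounded sets. It is also at least $\frac12$ on every $\mathcal C_\delta$, $\delta<\pi$. On $\mathcal L^c$ the chain eventually avoids each of these sets, so
$$r_q\to\infty\quad\text{and}\quad\theta_q\to\pi\qquad\text{almost surely on }\mathcal L^c.\tag{16}$$
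It remains to exclude this behaviour.

*The case $\lambda>1$.* From (16) and (13), $W_q/q\to F(-b)=-cL(\lambda-1)b$. Therefore
$$qg_q\to1+\frac1{2L(\lambda-1)}>1.$$
Lemma 4 gives $|y_q|/q\to\infty$, which contradicts (13).

*The case $\lambda=1$, $L\ge2$.* Put $\phi=\pi-\theta$, so that $p=-1-2(L-1)\phi/\pi$. Consider the region
$$\mathcal B=\{|y|\ge A,\ |y|+\nu x\le0\}.$$
In it $\phi<\pi/2$ and $1/r\le\phi/A$. Also $F\cdot y/|y|\ge\frac c2\sin\phi$ and $F\cdot b\ge-C\phi$. Take $\nu>0$ small and then $A$ large. By convexity of $|y|$ and Lemma 1(i),(iii), both $|y|$ and $|y|+\nu x$ have drift at least $\gamma\phi$ and second moment at most $C_N\phi$ in $\mathcal B$.

Start in $\mathcal B$ with $|y_0|\ge A'$. If $A'$ is large, (6) shows that with probability at least $\frac12$, up to and including the exit from $\mathcal B$, both quantities have changed at time $q$ by at least
$$-(A'-A)+\tfrac\gamma2\sum_{k<q}\phi_k.$$
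On this event $|y|$ stays at least $A$. The chain cannot stay in $\mathcal B$ for ever, because then $\sum\phi_k\ge\sum A/r_k=\infty$. So from every point with $|y|\ge A'$ it visits $\{|y|+\nu x>0\}$ with probability at least $\frac12$.

By (13), (15) and the conditional Borel–Cantelli lemma, steps with $|D^\perp|\ge2A'$ occur infinitely often. Hence $|y_q|\ge A'$ infinitely often. By Lévy's law, $|y_q|+\nu x_q>0$ infinitely often, which excludes (16).

*The case $L=\lambda=1$.* Here $D=(1-m_1)t_1\xi_1$, so $x_q$ is nondecreasing. Off the negative half-axis the chain eventually moves. The length of that move has the law of $|\xi_1|$, and the move does not end on the axis. Thus $P_w(\mathcal L)$ is again bounded below on bounded sets, the negative half-axis excepted. So (16) holds, and it contradicts $x_q\ge x_0$.

*Failure for $\lambda=0$, $L\ge2$.* Now $ED=F$. For small $\theta$, the drift of $x$ is
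$$\tfrac c2\big[1-(1+2(L-1)\theta/\pi)\cos\theta\big]\le-\gamma\theta,$$
and its second moment is at most $C_N\theta$. Suppose that $\theta_q\to0$. If $\sum\theta_q=\infty$, the martingale strong law gives $x_q\to-\infty$, which is impossible. If $\sum\theta_q<\infty$, only finitely many mistakes occur, by the conditional Borel–Cantelli lemma. Then $W_q$ is eventually constant and must lie on $\mathbb Rb$. This has probability zero by remark a) of section 2.

### 4.5 The asymptotic laws

Let $\lambda>0$. Since $\mathcal L$ occurs almost surely, $\rho_q=O(1/q)$ and
$$qg_q\to\beta:=1-\frac1{2\lambda L},\qquad \alpha\,\epsilon_g^2=(1+o(1))\,\frac{|y_q|^2}{2\pi NL\lambda^2q}.\tag{17}$$
In this subsection the $O$-terms hold almost surely, with random constants.

Choose $\max(\beta,\frac12)<\beta'<\mu<1$ and put $M_q=\sum_{k\le q}\eta_k$. By (13) and (14), for large $q$,
$$|y_{q+1}-M_{q+1}|\le(1+\beta'/q)\,|y_q-M_q|+O(q^{\mu-1}).$$
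Hence $y_q=O(q^\mu)$ and $\theta_q=O(q^{\mu-1})$. Summing the drift of $W_q$ gives $r_q=c\lambda Lq+O(q^\mu)$, and so
$$g_q=\beta/q+O(q^{\mu-2}).$$

If $\lambda L>1$, then $\beta>\frac12$, and $\Pi_{n,q}/q^\beta$ has a positive limit for large $n$. Lemma 4 shows that $y_q/q^\beta$ has a finite nonzero limit. With (17) this is part (c).

If $\lambda L\le1$, take $\mu=3/5$. Then
$$y_{q+1}=(1+\beta/q)y_q+\eta_{q+1}+O(q^{-4/5}).$$
Fix $n>|\beta|$ and let $P_q=\prod_{k=n}^{q-1}(1+\beta/k)$, which is deterministic and asymptotic to a constant times $q^\beta$. Solving the recursion,
$$y_q=\sum_{k=n+1}^q\frac{P_q}{P_k}\,\eta_k+O(q^\beta+q^{1/5}\ln q).$$
The sum $v_q$ of the squared weights is asymptotic to $q/(1-2\beta)$ if $\beta<\frac12$, and to $q\ln q$ if $\beta=\frac12$. The remainder and the largest weight are both $o(\sqrt{v_q})$.

The conditional covariances of the $\eta_k$ tend to $L\lambda^2I_{N-1}$ and their fourth moments are bounded. The martingale central limit theorem [11, Corollary 3.1] therefore shows that $y_q/\sqrt{v_q}$ converges in distribution to a centred Gaussian vector with that covariance. Since $1/(1-2\beta)=\lambda L/(1-\lambda L)$, (17) gives parts (a) and (b). This completes the proof of Theorem 1. ∎

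## 5 Coarse grained analysis and the learning time

Throughout this section $L\ge2$ and $\lambda>0$.

### 5.1 The flow

Let $z=(\mathcal R,\mathcal Q)$. In the time $t=q/N$, the flow equations of [1] read
$$\dot{\mathcal R}=f(\theta):=\tfrac c2(1-p\cos\theta),\qquad\dot{\mathcal Q}=c\sqrt{\mathcal Q}\,(\cos\theta-p)+U.\tag{18}$$
With $Y=\sqrt{\mathcal Q}\sin\theta$ they imply
$$\dot\theta=\frac{U\cot\theta-cY}{2\mathcal Q},\qquad\dot Y=\frac U{2Y}-\frac c2\,p\sin\theta.\tag{19}$$
The angle decreases when $\theta\ge\pi/2$, and $U>0$ on $[0,\pi)$. Along an orbit $Y$ is therefore bounded away from zero, and $\dot Y$ and $\dot{\mathcal R}$ are bounded. So the flow $\Phi_t$ exists on $\mathcal H$ for all $t\ge0$, and $\sqrt{\mathcal Q}=O(1+t)$.

**Lemma 5.** *Let $\mathcal K\subset\mathcal H$ be compact and $\bar t,\nu>0$. Uniformly over initial weights with $z_0\in\mathcal K$,*
$$P\Big(\max_{q\le\bar tN}|z_q-\Phi_{q/N}(z_0)|>\nu\Big)\le C\exp(-\gamma N).$$

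*Proof.* The increments are $\Delta\mathcal R=D\cdot b/N$ and $\Delta\mathcal Q=(2rD\cdot u+|D|^2)/N^2$. By Lemma 1(ii) and (9), uniformly on compact subsets of $\mathcal H$,
$$E\Delta z=\dot z/N+O(N^{-2}),\qquad E\exp(\gamma N|\Delta z|)\le C.\tag{20}$$
Stop the chain when it leaves a compact neighbourhood of $\bigcup_{t\le\bar t}\Phi_t(\mathcal K)$. By (20) and the exponential maximal inequality, the martingale part exceeds any given positive constant before time $\bar tN$ with probability at most $C\exp(-\gamma N)$. The vector field is Lipschitz on this neighbourhood, so Gronwall's lemma gives the claim. ∎

The function $p(\theta)-\sec\theta$ is strictly concave on $[0,\pi/2)$. By (4), its maximum is attained at $\theta_*$ and equals $2L(\lambda_*-\lambda)$. Comparison with $\theta=0$ gives $\lambda_*>0$, and (4) gives $\lambda_*<\theta_*/\pi$. Since $f=\frac c2\cos\theta\,(\sec\theta-p)$, the function $f$ is strictly positive on $[0,\pi/2]$ if $\lambda>\lambda_*$. If $\lambda=\lambda_*$, it lies there between positive multiples of $(\theta-\theta_*)^2$.

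Say that an orbit *escapes* if $\mathcal R\to\infty$ and $\theta\to0$.

**Lemma 6.** *Consider an orbit starting with $\theta\le\pi/2$. If $\lambda>\lambda_*$, it escapes. If $\lambda=\lambda_*$, it either escapes or converges to the fixed point $z_*$ given by $\theta=\theta_*$, $cY=U(\theta_*)\cot\theta_*$.*

*Proof.* The orbit keeps $\theta\le\pi/2$, so $\mathcal R$ is nondecreasing. Suppose $\mathcal R\to\infty$. For each $\delta>0$, (19) gives $\dot\theta\le-\gamma/t$ at all large times at which $\theta\ge\delta$. Hence $\theta\to0$.

If $\mathcal R$ stays bounded, then $\lambda=\lambda_*$. Large $Y$ now forces $\theta$ close to $\pi/2$, where $p$ is close to $L(1-2\lambda_*)>0$, and so $\dot Y<0$. The orbit therefore stays in a compact subset of $\mathcal H$. Its limit set is invariant and $\mathcal R$ is constant on it. So $\theta=\theta_*$ and $\dot\theta=0$ there, and the limit set is $\{z_*\}$. ∎

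### 5.2 A trapping region

Introduce the coordinate $\Lambda=cY\tan\theta_*/U(\theta)$. Then
$$\dot\theta=\frac{U}{2\mathcal Q}\,(\cot\theta-\Lambda\cot\theta_*).\tag{21}$$
So the flow cannot cross $\theta=\theta_*$ from above while $\Lambda<1$. The next lemma shows that $\Lambda=1$ is also a barrier.

**Lemma 7.** *Let $\lambda\le\lambda_*$. Then*
$$\pi U(\theta_*)>\sin\theta_*.\tag{22}$$
*On the curve $\Lambda=1$, $\theta_*\le\theta\le\pi/2$, we have $\dot\Lambda<0$, except at $z_*$ when $\lambda=\lambda_*$.*

*Proof.* Write $s_*=\sin\theta_*$, $c_*=\cos\theta_*$ and $\kappa=s_*c_*$. As $U(\theta_*)$ decreases in $\lambda$ on $[0,\lambda_*]$, it suffices to prove (22) for $\lambda=\lambda_*$. With $d=\theta_*/\pi-\lambda_*$, (4) gives
$$Ld=\frac{\theta_*}\pi+\frac{1-c_*}{2c_*},\qquad L=1+\frac{\pi s_*}{2c_*^2}.$$
Insert these into $Ld^2\ge2Ld\,\kappa/\pi-L\kappa^2/\pi^2$. Since $\pi U(\theta_*)=\pi Ld^2+\theta_*-\theta_*^2/\pi$, we obtain
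$$\pi U(\theta_*)-s_*\ge I-\frac{(\theta_*-\kappa)^2}\pi,\qquad I=\theta_*-s_*+\tfrac12s_*(1-c_*)^2>0.$$
By the Cauchy–Schwarz inequality,
$$(\theta_*-\kappa)^2=\big[(\theta_*-s_*)+s_*(1-c_*)\big]^2\le\big[(\theta_*-s_*)+2s_*\big]\,I<\pi I .$$
This proves (22).

Now let $h=\theta-\theta_*$ and $\Gamma=p\sin\theta\cot\theta_*$. We have $\dot\Lambda/\Lambda=\dot Y/Y-p\dot\theta/(\pi U)$. On $\Lambda=1$, (19) and (21) turn this into
$$\frac{2Y^2}U\,\dot\Lambda=1-\Gamma\Big(1-\frac{\sin h}{\pi Uc_*}\Big).\tag{23}$$
By (4), $p(\theta)\ge(1+h\tan\theta_*)/c_*$, strictly if $\lambda<\lambda_*$. Therefore
$$\Gamma\ge\frac{\sin\theta}{s_*}(1+h\tan\theta_*)\ge1+\frac{\sin h}\kappa .$$
The second inequality holds because the difference of its two sides vanishes at $h=0$ and has derivative $h\cos\theta/c_*\ge0$.

Next, $\pi U'=p\ge1/c_*$ and (22) give $\pi Uc_*>\kappa+\sin h$. So the bracket in (23) is at least $\kappa/(\kappa+\sin h)$, strictly if $h>0$. The right side of (23) is therefore negative unless $h=0$ and $\lambda=\lambda_*$. ∎

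Let $z^0=(0,\mathcal Q_0)$ be the limiting initial condition in Theorem 2. By (5),
$$\Lambda(z^0)<1\qquad\text{if }\lambda\le\lambda_*\text{ and }\mathcal Q_0<\bar{\mathcal Q}.\tag{24}$$

### 5.3 Above and below the threshold

Fix an admissible $\delta\le\pi\varepsilon$, with the constant $K$ of Lemma 2. Below, "with high probability" means with probability tending to one as $N\to\infty$.

Suppose that all orbits from a compact set escape. Each of them enters the open set $\{\mathcal R-\sqrt{\mathcal Q}\cos\delta>2K+1\}$, and by compactness they do so within a common time. Lemmas 5 and 2 then give:

(E) *From a compact set of escaping initial conditions, $T\le CN$ with high probability, uniformly over the set.*

*Proof of Theorem 2(a).* The point $\Phi_1(z^0)$ has $\theta<\pi/2$. By Lemma 6, all orbits from a neighbourhood of $z^0$ escape, so (E) gives the upper bound. The orbit of $z^0$ has $\theta>\pi\varepsilon$ for a positive time, so Lemma 5 gives the lower bound. ∎

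*Proof of Theorem 2(c).* Since $\lambda<\lambda_*<1$, Lemma 3 and Markov's inequality show that $\mathcal C_\delta$ is reached by time $\exp(CN)$ with high probability. By Lemma 2, the error then stays below $\varepsilon$ with probability at least $1-1/N$. This is the upper bound, for any $\mathcal Q_0$.

For the lower bound, consider the compact set
$$\Omega=\{\theta_*\le\theta\le\pi/2,\ \ Y\ge Y_-,\ \ \Lambda\le\Lambda_+\}.$$
Take $Y_->0$ small and $\Lambda_+<1$ close to $1$. Then $z^0\in\Omega$ by (24). By (19), (21), Lemma 7 and continuity, the flow points strictly inward on all four sides. Hence $\Omega$ is forward invariant and $\Phi_1(\Omega)$ is a compact subset of its interior.

Apply Lemma 5 to blocks of $N$ periods. A block that starts in $\Omega$, or close enough to it, ends in $\Omega$ and keeps $\theta>\pi\varepsilon$ throughout, except with probability $C\exp(-\gamma N)$. A union bound over $\exp(\gamma N/2)$ blocks completes the proof. ∎

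### 5.4 At the threshold

*Proof of Theorem 2(b).* Let $\lambda=\lambda_*$ and $\mathcal Q_0<\bar{\mathcal Q}$. By (21), (24) and Lemma 7, the orbit of $z^0$ could leave the region $\{\theta>\theta_*,\ \Lambda<1\}$ only at its corner $z_*$, which is a fixed point. So the orbit stays in this region, and by Lemma 6 it converges to $z_*$.

*Local coordinates.* Let $\mathcal R_*$ be the value of $\mathcal R$ at $z_*$, and put
$$H(\theta)=U\cot^2\theta/c,\qquad\sigma=\mathcal R-\mathcal R_*,\qquad\omega=H(\theta)-\mathcal R.$$
By (22),
$$\frac{d}{d\theta}\ln(U\cot\theta)\Big|_{\theta_*}=\frac1{\pi U(\theta_*)\cos\theta_*}-\frac1{\sin\theta_*\cos\theta_*}<0.\tag{25}$$
In particular $H'(\theta_*)<0$. So $(\sigma,\omega)$ are smooth coordinates near $z_*$, and $\sigma+\omega=H(\theta)-H(\theta_*)$. By (19), $\dot\theta=c\,\omega\tan\theta/(2\mathcal Q)$. Hence, near $z_*$,
$$\dot\sigma=f,\qquad\dot\omega=-j\omega-f,\qquad\gamma(\sigma+\omega)^2\le f\le C(\sigma+\omega)^2,$$
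where $j$ is smooth and positive.

Put $G_1=\sigma-\omega^2$ and $G_2=\sigma+M\omega^2$. Take $M$ large, and then a small neighbourhood $\mathcal O$ of $z_*$ on which $\pi\varepsilon<\theta<\pi/2$. On $\mathcal O$,
$$\begin{aligned}\dot G_1&=f(1+2\omega)+2j\omega^2\ \ge\ \gamma\, G_1^2,\\ \dot G_2&=f(1-2M\omega)-2Mj\omega^2\ \le\ C\sigma^2-\omega^2\ \le\ 2C\,G_2^2.\end{aligned}\tag{26}$$
Extend $G_1$ and $G_2$ from $\mathcal O$ to smooth functions of compact support on $\mathbb R^2$.

Along the orbit of $z^0$ we have $c\mathcal R<U\cot\theta\cot\theta_*$ and $\theta>\theta_*$. By (25), $\sigma\le-\gamma(\theta-\theta_*)<0$ at large times, and so $|\omega|\le C|\sigma|$. It follows that
$$G_2(\Phi_t(z^0))<0\qquad\text{for all large }t.\tag{27}$$

*The place of exit.* For small $\nu>0$ let
$$\mathcal N=\{z\in\mathcal O:\ G_1\ge-\nu,\ |\omega|\le\nu,\ \sigma\le\nu\}.$$
For one unit of time, orbits from $\mathcal N$ stay within $O(\nu)$ of $z_*$, so $f=O(\nu^2)$ along them. They have $\dot G_1>0$ where $G_1=-\nu$, and $\omega\dot\omega<0$ where $|\omega|=\nu$. Thus $\Phi_1(\mathcal N)$ has a compact neighbourhood $\mathcal K$ inside $\mathcal O\cap\{G_1>-\nu,\ |\omega|<\nu\}$. Put $\mathcal K_+=\mathcal K\cap\{\sigma\ge\nu\}$.

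Choose an integer $n$ such that, for $t\ge n-1$, the point $\Phi_t(z^0)$ is interior to $\mathcal N$ and satisfies (27). Let $\tau$ be the first $q\ge nN$ with $z_q\notin\mathcal N$. By Lemma 5 and a union bound, the following hold with high probability:

- $\theta_q>\pi\varepsilon$ for $q<\tau$, and $G_2(z_{nN})<0$;
- $z_q\in\mathcal N$ for $(n-1)N\le q<\tau$;
- for all $q\le N^2$, $z_q\in\mathcal N$ implies $z_{q+N}\in\mathcal K$.

Taking $q=\tau-N$ in the last statement, we see that with high probability
$$\tau>N^2\quad\text{or}\quad z_\tau\in\mathcal K_+.\tag{28}$$

*The time of exit.* Let $G$ be $G_1$ or $G_2$, let $s=N^{1/3}G$, and let $\psi$ have three bounded derivatives. By (20), on $\mathcal N$ we have $E\Delta G=\dot G/N+O(N^{-2})$ and $E|\Delta G|^k=O(N^{-k})$ for $k=2,3$. Taylor's formula gives, uniformly on $\mathcal N$,
$$N^{4/3}E\Delta\psi(s)=\psi'(s)\,N^{2/3}\dot G+\tfrac12\psi''(s)\,N^2E(\Delta G)^2+O(N^{-1/3}).\tag{29}$$

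For the lower bound, take $G=G_2$ and a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. By (26), the right side of (29) is at most $C$. With high probability $\psi(s)=0$ at time $nN$, whereas $\psi(s)=1$ on $\mathcal K_+$ for large $N$. Optional stopping and (28) give, for each $a>0$,
$$P(\tau\le aN^{4/3})\le Ca+o(1).$$
Since $T\ge\tau$ with high probability, the lower bound follows.

For the upper bound, take $G=G_1$. The favourable periods in the proof of Lemma 3 show that $N^2E(\Delta\mathcal R)^2\ge\gamma$. On $\mathcal N$ we have $\Delta G_1=\Delta\mathcal R+O(\nu|\Delta z|+|\Delta z|^2)$. So if $\nu$ was chosen small, then for large $N$,
$$\gamma\le N^2E(\Delta G_1)^2\le C.$$
Let $\psi(s)=\arctan(s-A)$, with $A\ge1$ large. By (26), the first term in (29) is at least $\gamma s^2\psi'(s)$.

For $s\ge A$ we have $|\psi''|\le\psi'$ and $s^2\psi'\ge1$. So the first two terms of (29) sum to at least $\gamma/2$ there. For $s\le A$ we have $\psi''\ge0$, and they sum to at least $\gamma(s^2\psi'+\frac12\psi'')$. This function is continuous and positive on $(-\infty,A]$ and tends to $\gamma$ at $-\infty$.

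The right side of (29) is therefore bounded below by a positive constant for large $N$. Since $\psi$ is bounded, optional stopping gives
$$E(\tau-nN)\le CN^{4/3}.$$
By (28), $z_\tau\in\mathcal K_+$ with high probability. Orbits from $\mathcal K_+$ keep $\mathcal R\ge\mathcal R_*+\nu$, so they escape by Lemma 6. By (E) and the strong Markov property, $T\le\tau+CN$ with high probability. This proves the upper bound.

Finally, let $\mathcal Q_0$ be arbitrary. If the orbit of $z^0$ converges to $z_*$, the proof of the upper bound applies, since it uses neither (27) nor the first statement in the list above. Otherwise the orbit enters the open set $\{\mathcal R>\mathcal R_*\}$, as do all nearby orbits. These all escape, and (E) gives $T\le CN$ with high probability. ∎

## 6 Summary and discussion

For Gaussian patterns, constant learning parameters and $L\ge2$, we have shown the following.

a) In a finite network with $N\ge2$, any positive strength of association leads almost surely to perfect generalization, from any nonzero initial weights. Without association, a pupil that does not start on the teacher's axis almost surely fails to converge.

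b) The exponents of [1] are exact at every such $N$. For $\lambda L\le1$, the coefficient of $\epsilon_g^2$ found there is multiplied by the random factor $\chi^2_{N-1}/N$.

c) For uninformed initial weights with $\mathcal Q_0<\bar{\mathcal Q}$, the learning time changes from linear to exponential in $N$ exactly at $\lambda_*$, where it is of order $N^{4/3}$. For $0<\lambda\le\lambda_*$ and these initial weights, the limits $N\to\infty$ and $\alpha\to\infty$ do not commute.

The threshold agrees with the numerical work in [1]. For $L=10$ we have $\lambda_*\approx0.257$ and $\bar{\mathcal Q}^{1/2}\approx0.46$, while the critical values tabulated there rise to $0.2545$ as $\sqrt{\mathcal Q_0}$ decreases to $1$. For $L=5$ no fixed points were found there at $\lambda=0.2$, which exceeds $\lambda_*\approx0.170$.

Together, the two theorems restrict the choice of $\lambda$ when the initial weights are small. The product $L\lambda_*$ is the maximum over $\theta\in[0,\pi/2)$ of $(L-1)\theta/\pi-(\sec\theta-1)/2$, so it increases with $L$. It is about $0.85$ for $L=5$ and $1.17$ for $L=6$. For $2\le L\le5$, any $\lambda\in(\lambda_*,1/L)$ thus gives both a linear learning time and the Hebbian rate $\alpha^{-1/2}$. For $L\ge6$ and $\mathcal Q_0<\bar{\mathcal Q}$, every constant $\lambda$ that gives the Hebbian rate has an exponential learning time.

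We have not identified the constant in the exponential learning time, nor the law of the amplitude for $\lambda L>1$. Our proofs also do not cover binary patterns, or the incomplete recall considered in [1, 2].

## References

[1] R. Kühn and I.-O. Stamatescu, A two-step algorithm for learning from unspecific reinforcement, *J. Phys. A* **32** (1999), no. 31; arXiv:cond-mat/9902354.

[2] M. Biehl, R. Kühn and I.-O. Stamatescu, Learning structured data from unspecific reinforcement, arXiv:cond-mat/0001405.

[3] R. Kühn and I.-O. Stamatescu, Learning with incomplete information – and the mathematical structure behind it, arXiv:q-bio/0608023.

[4] N. Patel, S. Lee, S. Sarao Mannelli, S. Goldt and A. Saxe, The RL perceptron: generalisation dynamics of policy learning in high dimensions, arXiv:2306.10404.

[5] H. Renlund, Limit theorems for stochastic approximation algorithms, arXiv:1102.4741.

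[6] L.-X. Zhang, Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs, arXiv:1602.05708.

[7] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, *Ann. Probab.* **18** (1990) 698.

[8] O. Brandière and M. Duflo, Les algorithmes stochastiques contournent-ils les pièges?, *Ann. Inst. H. Poincaré Probab. Statist.* **32** (1996) 395.

[9] T. G. Kurtz, Solutions of ordinary differential equations as limits of pure jump Markov processes, *J. Appl. Probab.* **7** (1970) 49.

[10] G. Giacomin and M. Merle, Weak noise and non-hyperbolic unstable fixed points: sharp estimates on transit and exit times, arXiv:1307.4255.

[11] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[12] L. E. Dubins and L. J. Savage, A Tchebycheff-like inequality for stochastic processes, *Proc. Natl. Acad. Sci. USA* **53** (1965) 274.
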